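\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,paralist,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aw}{\mathrm{aw}}
\newcommand{\head}[1]{\smallskip\noindent{\bf\em #1}}

\begin{document}

\title{Optimal Delay Scaling of Server-Blind Cache Networks under Zipf Demand, and the Gain from Server Awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cache network, a request travels toward the server of a content and stops at the first copy it meets. Jin et al.\ bounded the resulting delay under Zipf popularity, equal cache sizes and random server locations. Their upper and lower bounds differ at Zipf exponent $\alpha=2$, and all four of their policies can be polynomially worse than optimal when routing distances are uneven.

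In this paper, we determine the optimal delay in their model among server-blind policies, i.e., those that do not use server locations. First, we give a policy that is optimal among them, within a factor depending only on $\alpha$, for every graph, routing rule, catalog size and cache size. At $\alpha=2$, with constant cache size, linear catalog size and shortest-path routing, we show that the optimum is $\Theta(\log^2\bar d)$ on connected Erd\H{o}s--R\'enyi graphs of logarithmic degree but $\Theta(\log\bar d)$ on power-law graphs with exponent in $(2,3)$, where $\bar d$ is the average routing distance. Second, we study policies that do use server locations. On the same Erd\H{o}s--R\'enyi graphs we find their optimal delay up to an additive constant, for every popularity distribution. It is bounded for every Zipf exponent $\alpha>1$, whereas server-blind policies need $\alpha>2$.
\end{abstract}

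\section{Introduction}

\subsection{Motivation}
Content distribution networks and information-centric architectures place storage along the routes that requests follow. A basic design question is how many hops a request must travel when this storage is used as well as possible.

Jin et al.\ \cite{jin} studied this question for static placements and Zipf popularity with exponent $\alpha$. Their main theorem bounds the delay of four random policies in terms of the routing distance. It compares them with an ideal benchmark, LBND, in which every request meets the contents in order of popularity. When all routes have about the same length $\bar d$, their best policy, TPP-C, is close to this benchmark.

The theorem does not determine the optimal delay, for three reasons. At $\alpha=2$, with small caches and a large catalog, it leaves a gap between $\log\bar d$ and $\log^2\bar d$. For other exponents, the average distance can be a poor summary of the network. Finally, LBND is a lower bound only for policies that ignore where the servers are.

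\subsection{Our Contribution}
We work in the model of \cite{jin} with equal cache sizes. Our policies respect these sizes exactly.

\smallskip
\begin{compactenum}[\bf\em C1]
\item {\bf\em Optimal delay laws: Server-blind placement.}
We give a policy, TPP-R, whose delay on every network is within a factor depending only on $\alpha$ of the best server-blind policy. The optimum has the order of a linear program (Theorem~\ref{thm:main}). We evaluate it in closed form on every network when $\alpha\le1$ or $\alpha>2$, and on balanced networks, such as vertex-transitive graphs with symmetric routing, when $1<\alpha\le2$ (Theorem~\ref{thm:closed}). We then close the gap at $\alpha=2$ in both case studies of \cite{jin}. The answers differ: the upper bound is tight on Erd\H{o}s--R\'enyi graphs, and the lower bound is tight on power-law graphs (Theorem~\ref{thm:random}).

\smallskip
\item {\bf\em Optimal delay laws: Server-aware placement.}
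We extend the linear programming law to all static policies, with an additive error term and excluding caches of size one at $\alpha=2$. On Erd\H{o}s--R\'enyi graphs of logarithmic degree we find the optimum within an additive constant, for arbitrary popularity (Theorem~\ref{thm:aware}). In the case study of \cite{jin} with $1<\alpha<2$, the delay drops from $\Theta(\bar d^{\,2-\alpha})$ to $\Theta(1)$, with no change in routing.
\end{compactenum}

\section{Related Work}
The closest work is \cite{jin}. We take from it the model, the benchmark LBND, and the idea of sampling from a tilted popularity law with a cutoff. Square-root replication goes back to Cohen and Shenker \cite{cohen}, who proved it optimal when searches probe uniformly random nodes. Gitzenis, Paschos and Tassiulas \cite{gitzenis} obtained order-optimal replication laws for wireless grids. Our lower bound for balanced networks uses the same kind of budget on replica densities.

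For arbitrary fixed routes, Shanmugam et al.\ \cite{femto} and Ioannidis and Yeh \cite{iy} approximate the \emph{caching gain}, the cost saved by caching, within $1-1/e$. Our linear program is their relaxation, written for the remaining cost. Their guarantee does not determine the order of the delay, since it allows delay $\Theta(\bar d)$ when the optimum is constant. Our rounding bounds the delay itself. Constant-factor approximations of the cost are known when a request may go to the nearest copy in a metric space \cite{baev}, which on-path caching does not allow.

Tewari and Kleinrock \cite{tewari} related the optimal search distance to the entropy of the demand, for flooding in random graphs and for prefix routing in distributed hash tables. Beehive \cite{beehive} obtains constant lookup time in such tables by replicating an object near its home node. Theorem~\ref{thm:aware}(b) proves a law of this type for requests that follow one shortest path in a random graph.

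The doubly exponential growth of degrees along shortest paths in power-law graphs is known; see \cite{cl,dmm,hk}. We need a quantitative form of it, and derive one by the hub-climbing and first-moment methods of that literature.

\section{System Model and Problem Statement}

\subsection{Model}
\head{Network and requests.}
The network is a connected graph with node set $\mathcal V$, $|\mathcal V|=n$. The contents are $1,\dots,N$. Content $i$ has its server at node $t_i$, and the $t_i$ are independent and uniform. A request starts at an independent uniform node and asks for content $i$ with probability $p_i$. Unless stated otherwise, $p_i\propto i^{-\alpha}$ for a fixed $\alpha>0$. For real $z\ge0$ put $T(z)=\sum_{i>z}p_i$.

\head{Routing.}
A request follows a simple path $v_1,\dots,v_d$ from its origin to the server. The routing rule may be randomized, but it depends on the request only through the two end points. We write $P_\ell=\{v_1,\dots,v_\ell\}$ and $\bar d=\E[d]$.

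\head{Caches and policies.}
Node $v$ stores a set $\mathcal C_v$ of at most $s$ contents, where $1\le s\le N$ is an integer. A policy chooses these sets before the request is drawn. It may use the graph, the routing rule and $p$, and it may correlate the caches arbitrarily. It is \emph{server-blind} if the sets are independent of $(t_1,\dots,t_N)$. A \emph{server-aware} policy has no such restriction.

The four policies of \cite{jin} are server-blind. They fill caches independently, with sampling weights $1$ (URP), $i^{-\alpha}$ (PPP), $i^{-\alpha/2}$ (TPP), and $i^{-\alpha/2}$ restricted to $i\le s\bar d$ (TPP-C).

\subsection{Performance Metric}
As in \cite{jin}, the delay $X$ of a request for $i$ is the index of the first node on its route that can serve it:
\begin{equation}\label{eq:X}
X=1+\sum_{\ell=1}^{d-1}\one[\,i\notin\mathcal C_v\text{ for all }v\in P_\ell\,].
\end{equation}
The average delay is $\Delta=\E[X]$, taken over the servers, the placement and the request. Its minimum is $\Delta^*$ over server-blind policies and $\Delta^{\aw}$ over server-aware policies. The delay of LBND is
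\begin{equation}\label{eq:L}
L=\sum_i p_i\,\E\min\{\lceil i/s\rceil,d\}=\sum_{\ell\ge0}\Prob(d>\ell)\,T(s\ell).
\end{equation}
Implicit constants depend only on $\alpha$ and on other parameters declared constant. We write $z^+=\max\{z,0\}$, and ``whp'' means with probability tending to one as $n\to\infty$.

\section{Server-Blind Placement}

\subsection{Approach and TPP-R Policy}
A \emph{fractional placement} consists of vectors $x_v\in\mathbb R_+^N$ with $\sum_i x_{vi}\le s$ for each node $v$. Put $x(P)=\sum_{v\in P}x_v$ and
\begin{align}
\mu(y)&=\sum_i p_i(1-y_i)^+,\notag\\
\Lambda&=\min_x\Big\{1+\E\sum_{\ell=1}^{d-1}\mu\big(x(P_\ell)\big)\Big\}.\label{eq:LP}
\end{align}
This is a linear program of size polynomial in $n$, $N$ and the number of routes. Fix a minimizer $x$. Increasing entries does not increase the objective, so we may assume $\sum_i x_{vi}=s$.

\head{TPP-R (TPP with Random cutting).}
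Each of the $s$ slots of each node $v$ is filled independently. With probability $1/2$ the slot takes the cutoff $J=N$. Otherwise it draws $J=j$ with probability $x_{vj}/s$. It then stores content $i\le J$ with probability $(\sqrt i-\sqrt{i-1})/\sqrt J$.

\subsection{Main Results}
\begin{theorem}[Optimal delay on every network]\label{thm:main}
For every $\alpha>0$ there is a constant $C_\alpha$ such that, for every graph, routing rule, $N$ and $s$,
\[
L\le\Lambda\le\Delta^*\le\Delta_{\text{TPP-R}}\le C_\alpha\Lambda .
\]
The same holds for every nonincreasing popularity distribution for which $i^\alpha p_i$ is nondecreasing.
\end{theorem}

\smallskip
To evaluate this law, let $K=\lfloor\log_2(N/s)\rfloor$. For the \emph{scales} $k=0,\dots,K$ put
\[
F_k=\Prob(d>2^k),\qquad a_k=2^{(2-\alpha)k}F_k .
\]
Let $b\ge1$ be a constant. A set $\mathcal K$ of scales with $F_k>0$ is \emph{$b$-balanced} if there are $\epsilon_k\ge0$ with $\sum_{k\in\mathcal K}\epsilon_k\le1$ such that
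\begin{equation}\label{eq:bal}
\E\Big[\sum_{j\le2^k}g(v_j)\,\Big|\,d>2^k\Big]\le b\,2^k(\bar g+\epsilon_k)
\end{equation}
for all $k\in\mathcal K$ and all $g:\mathcal V\to[0,1]$. Here $\bar g$ is the average of $g$ over $\mathcal V$. The network is \emph{balanced} if the set of all scales with $F_k>0$ is $b$-balanced.

For example, suppose that the routing rule is invariant under a transitive group of graph automorphisms. Then each $v_j$ is uniform given $d$, so the network is balanced with $b=1$ and $\epsilon_k=0$.

\smallskip
\begin{theorem}[Closed forms]\label{thm:closed}
Under Zipf popularity, the following hold on every network, with sums over $0\le k\le K$.
\begin{compactenum}[(i)]
\item If $\alpha>2$, then $\Delta^*=\Theta(1)$.
\item If $1<\alpha\le2$, then $L=\Theta(1+s^{1-\alpha}\sum_k a_k)$ and
\begin{equation}\label{eq:U}
\Delta^*=O\Big(1+s^{1-\alpha}\Big(\sum_k a_k^{1/\alpha}\Big)^{\alpha}\Big).
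\end{equation}
For every $b$-balanced set $\mathcal K$,
\begin{equation}\label{eq:low}
\Delta^*=\Omega\Big(1+s^{1-\alpha}\Big(\sum_{k\in\mathcal K}a_k^{1/\alpha}\Big)^{\alpha}\Big).
\end{equation}
In particular, \eqref{eq:U} is tight on balanced networks.
\item If $\alpha=1$, then $\Delta^*$ and $L$ are both
\[
\Theta\Big(1+\sum_k 2^kF_k\,\frac{K-k+1}{\log(2N)}\Big).
\]
\item If $\alpha<1$, then $\Delta^*$ and $L$ are both $\Theta(1+\sum_k2^kF_k)$.
\end{compactenum}
\end{theorem}

\smallskip
The proofs are in Sections~\ref{sec:pmain} and~\ref{sec:pclosed}. Part (i) is due to \cite{jin} and is included for completeness. We first note some consequences.

\smallskip
\begin{compactenum}[\em (a)]
\item LBND is not always attainable in order. On a cycle with symmetric shortest-path routing, $\alpha=2$, $s=1$ and $N=n$, we get $\Delta^*=\Theta(\log^2n)$ and $L=\Theta(\log n)$.

\item Coordinating the random choices of different caches gains at most a constant factor, since TPP-R fills them independently.

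\item TPP-R can beat all four policies of \cite{jin} by a polynomial factor. Take a clique with a pendant path of $\lfloor n^{2/3}\rfloor$ nodes, shortest-path routing, $\alpha=3/2$, $s=1$ and $N=n$. Then $F_k=O(n^{-1/3})$ for $k\ge1$, and $F_k=0$ once $2^k\ge n^{2/3}+2$. So \eqref{eq:U} gives delay $O(1)$.

On the other hand, $\bar d=\Theta(n^{1/3})$, and each of the four policies stores any given $i>n^{5/9}$ at a node with probability $O(n^{-2/3})$. These contents have total popularity $\Theta(n^{-5/18})$. Routes of length $\Theta(n^{2/3})$ have probability $\Theta(n^{-1/3})$. Hence each of the four has delay $\Omega(n^{1/18})$.
\end{compactenum}

\head{Why a random cutoff?}
If slots were sampled directly from $x_v/s$, a content with fractional mass one on $P_\ell$ could still be missed with constant probability, although it costs nothing in \eqref{eq:LP}. TPP-R passes the mass of content $j$ to the more popular contents. If $P_\ell$ fractionally covers many contents of rank about $m$, each $i\ll m$ receives mass $\Omega(\sqrt{m/i})$ and is rarely missed. The misses at ranks near $m$ are charged to the next block of ranks, which the fractional solution also misses. If there is no next block, the cutoff $J=N$ takes care of them.

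\subsection{Application to Power-law and Erd\H{o}s--R\'enyi Graphs}\label{sec:app}
We return to the two case studies of \cite{jin}. Routing is along shortest paths, with any rule for breaking ties.

The \emph{ER graph} is $G(n,\lambda/n)$ with $\lambda=c\log n$ for a constant $c>1$. Put $D=\log n/\log\lambda$.

The \emph{PL graph} is the Chung--Lu graph with a constant exponent $\gamma\in(2,3)$. Node $v\in\{1,\dots,n\}$ has weight $w_v=(n/v)^{1/(\gamma-1)}$. Each edge $uv$ is present independently with probability $\min\{1,cw_uw_v/n\}$, for a constant $c>0$. The network is the largest component.

The average distances are $\bar d=D+O(1)$ and $\bar d=\Theta(\log\log n)$, respectively \cite{cl,dmm}. (For the PL graph, \cite{jin} quotes $\log n/\log\log n$, which is the value at $\gamma=3$.)

\smallskip
\begin{theorem}[Random graphs]\label{thm:random}
Let $s=\Theta(1)$ and $N=\Theta(n)$. Whp, for every shortest-path routing rule, $\Delta^*$ is as given in Table~\ref{tab}.
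\end{theorem}

\smallskip
The proof is in Section~\ref{sec:prandom}. The two graphs differ at $\alpha=2$ because, in the PL graph, the weight of a node tells roughly how far a request has traveled on its way to the hubs. Each node can then specialize in one scale. In the ER graph all scales compete for the same caches.

\begin{table}[t]
\centering
\caption{Optimal delay for $s=\Theta(1)$ and $N=\Theta(n)$. The last column follows from Theorem~\ref{thm:aware}.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c||c|}\hline
& $\Delta^*$, PL & $\Delta^*$, ER & $\Delta^{\aw}$, ER\\\hline\hline
$2<\alpha$ & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$\\\hline
$\alpha=2$ & $\Theta(\log\bar d)$ & $\Theta(\log^2\bar d)$ & $\Theta(1)$\\\hline
$1<\alpha<2$ & $\Theta(\bar d^{\,2-\alpha})$ & $\Theta(\bar d^{\,2-\alpha})$ & $\Theta(1)$\\\hline
$\alpha=1$ & $\Theta(\bar d)$ & $\Theta(\bar d)$ & $\bar d/2+O(1)$\\\hline
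$0<\alpha<1$ & $\Theta(\bar d)$ & $\Theta(\bar d)$ & $\bar d-O(1)$\\\hline
\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}
We use only that $p_j\le p_i\le(j/i)^\alpha p_j$ for $i\le j$.

\smallskip
\begin{lemma}\label{lem:cut}
Let $\kappa>0$ be a constant with $\alpha-1<\kappa\le\alpha$. For every $y\in\mathbb R_+^N$ there is $m\in\{0,\dots,N\}$ such that $\sum_{m/2<j\le m}y_j\ge m/4$ and
\[
\sum_i p_i\min\{1,(2i/m)^\kappa\}=O\big(\mu(y)+Np_N\big).
\]
For $m=0$ the minimum is read as $1$.
\end{lemma}
\begin{IEEEproof}
Let $N_k=\lfloor N/2^k\rfloor$. The blocks $I_k=\{j:N_k/2<j\le N_k\}$ with $N_k\ge1$ partition the catalog, and $|I_k|\ge N_k/2$. Call $I_k$ \emph{full} if $\sum_{j\in I_k}y_j\ge|I_k|/2$.

If $I_k$ is not full, then $\sum_{j\in I_k}(1-y_j)^+\ge|I_k|/2$. Popularities within a block differ by a factor at most $2^\alpha$, so in that case
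\[
\sum_{j\in I_k}p_j\le2^{\alpha+1}\sum_{j\in I_k}p_j(1-y_j)^+ .
\]
Let $m$ be the largest $N_k$ whose block is full, or $0$ if there is none. The first claim holds, and $T(m)\le2^{\alpha+1}\mu(y)$. This settles the case $m=0$.

Otherwise, either $m=N$, or $2m\le N$ and $T(m)\ge mp_{2m}\ge2^{-\alpha}mp_m$. In both cases $mp_m=O(\mu(y)+Np_N)$. Finally, since $0\le\alpha-\kappa<1$,
\[
\sum_{i\le m}p_i(2i/m)^\kappa\le2^\kappa p_m\sum_{i\le m}(m/i)^{\alpha-\kappa}=O(mp_m).
\]
Adding $T(m)$ gives the second claim.
\end{IEEEproof}

\head{Proof of the lower bounds.}
The entries of $x(P_\ell)$ sum to at most $s\ell$, and $p$ is nonincreasing. Hence $\mu(x(P_\ell))\ge T(s\ell)$, and $\Lambda\ge L$.

For a server-blind policy, the route, the requested content and the placement are independent. The numbers $x_{vi}=\Prob(i\in\mathcal C_v)$ form a fractional placement. By the union bound, $i$ is absent from a given set $P_\ell$ with probability at least $(1-x(P_\ell)_i)^+$. So \eqref{eq:X} gives $\Delta^*\ge\Lambda$.

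\head{Proof for TPP-R.}
Since $\sqrt i-\sqrt{i-1}\ge1/(2\sqrt i)$, a slot of $v$ stores $i$ with probability at least
\[
\frac1{4N}+\frac1{4s}\sum_{j\ge i}\frac{x_{vj}}{\sqrt{ij}} .
\]
Fix a route and $\ell<d$, and put $y=x(P_\ell)$. Content $i$ is absent from $P_\ell$ with probability at most
\[
e^{-s\ell/(4N)}\exp\Big(-\frac14\sum_{j\ge i}\frac{y_j}{\sqrt{ij}}\Big).
\]
Take $m$ from Lemma~\ref{lem:cut} with $\kappa=\alpha$. For $i\le m/2$ the second factor is at most $\exp(-\sqrt{m/i}/16)=O((2i/m)^\alpha)$. For other $i$ it is at most $1$. By the lemma, the request is not served in $P_\ell$ with probability
\[
O\big(\mu(y)+Np_Ne^{-s\ell/(4N)}\big).
\]
Summing over $\ell$ and averaging over routes,
\[
\Delta_{\text{TPP-R}}=O\big(\Lambda+Np_N\,\E\min\{d,4N/s\}\big).
\]
The contents $i>N/2$ in \eqref{eq:L} give $L\ge\frac12Np_N\,\E\min\{d,N/(2s)\}$. So the second term is $O(L)=O(\Lambda)$, which completes the proof.

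\subsection{Proof of Theorem~\ref{thm:closed}}\label{sec:pclosed}
\head{Proof of the bounds for every network.}
Let $\theta_k\ge0$ with $\sum_k\theta_k\le1$, and consider the fractional placement
\[
x_{vi}=\frac{s}{2N}+\sum_k2^{-k}\,\one[\,i\le s2^{k-1}\theta_k\,].
\]
For $\ell\ge2^k$ we have $\mu(x(P_\ell))\le T(s2^{k-1}\theta_k)$. For $\ell\ge2^{K+2}>2N/s$ we have $\mu(x(P_\ell))=0$. Therefore
\begin{equation}\label{eq:up}
\Lambda\le1+3\sum_k2^kF_k\,T(s2^{k-1}\theta_k).
\end{equation}
By monotonicity, \eqref{eq:L} gives $L\ge\int_0^\infty\Prob(d>z)T(sz)\,dz$. Restricting to the intervals $[2^{k-2},2^{k-1}]$,
\begin{equation}\label{eq:down}
L\ge\max\Big\{1,\ \frac14\sum_k2^kF_k\,T(s2^{k-1})\Big\}.
\end{equation}
For $1/2\le z\le N/2$, the tail $T(z)$ is $\Theta(z^{1-\alpha})$ if $\alpha>1$, is $\Theta(\log(2N/z)/\log(2N))$ if $\alpha=1$, and is $\Theta(1)$ if $\alpha<1$. The upper estimates also hold for $0<z<1/2$. We combine these facts with Theorem~\ref{thm:main}.

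\noindent\underline{(i) $\alpha>2$:}
Take instead $x_{vi}=s\sqrt{p_i}/\sum_j\sqrt{p_j}$. Content $i$ contributes only for $\ell<1/x_{vi}$, so $\Lambda\le1+(\sum_i\sqrt{p_i})^2/s=O(1)$.

\noindent\underline{(ii) $1<\alpha\le2$:}
The estimate for $L$ follows from \eqref{eq:down} and from grouping the terms of \eqref{eq:L} by scale. If all $a_k$ vanish, then $d=1$ and there is nothing to prove. Otherwise take $\theta_k=a_k^{1/\alpha}/\sum_ja_j^{1/\alpha}$. A term of \eqref{eq:up} with $a_k>0$ is $O(s^{1-\alpha}a_k\theta_k^{1-\alpha})$, and summing gives \eqref{eq:U}.

\noindent\underline{(iii) $\alpha=1$:}
Take $\theta_k=\frac12(K-k+1)^{-2}$. The tails in \eqref{eq:up} and \eqref{eq:down} are then both $\Theta((K-k+1)/\log(2N))$.

\noindent\underline{(iv) $\alpha<1$:}
Both tails are $\Theta(1)$ for any choice of $\theta$.

\head{Proof of \eqref{eq:low}.}
Only $O(1)$ scales satisfy $32bs2^k>N$, and each has $s^{1-\alpha}a_k=O(L)=O(\Delta^*)$. We may therefore remove them from $\mathcal K$. A server-blind policy is a mixture of fixed placements, so it suffices to consider one fixed placement.

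Let $q_i$ be the fraction of nodes storing $i$, so that $\sum_iq_i\le s$. For $k\in\mathcal K$ put
\begin{align*}
\mathcal U_k&=\{i:q_i>2^{-k}/(4b)\},\\
m_k&=|\mathcal U_k|+\lceil4bs2^k\epsilon_k\rceil+1,\qquad u_k=2^{-k}m_k .
\end{align*}
For each $i$ we have $\sum_{k:\,i\in\mathcal U_k}2^{-k}\le8bq_i$. Hence
\begin{equation}\label{eq:budget}
\sum_{k\in\mathcal K}u_k\le8bs+4bs+4\le16bs .
\end{equation}
In particular $2m_k\le N$. Choose a set $R\subseteq\{1,\dots,2m_k\}\setminus\mathcal U_k$ of size $m_k$, and let $g(v)=|\mathcal C_v\cap R|/s$. Then $\bar g\le m_k2^{-k}/(4bs)$.

Condition on $d>2^k$. By \eqref{eq:bal}, the expected number of contents of $R$ stored in $P_{2^k}$ is at most $sb2^k(\bar g+\epsilon_k)\le m_k/2$. Thus
\[
\Prob(X>2^k)\ge\tfrac12F_k\,m_k\,p_{2m_k}=\Omega(F_km_k^{1-\alpha}).
\]
Since $X\ge\frac12\sum_k2^k\one[X>2^k]$, we get $\Delta=\Omega(\sum_{k\in\mathcal K}a_ku_k^{1-\alpha})$. H\"older's inequality gives
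\[
\Big(\sum_{k\in\mathcal K}a_k^{1/\alpha}\Big)^\alpha\le\Big(\sum_{k\in\mathcal K}a_ku_k^{1-\alpha}\Big)\Big(\sum_{k\in\mathcal K}u_k\Big)^{\alpha-1}.
\]
Together with \eqref{eq:budget} and $\Delta\ge1$, this proves \eqref{eq:low}.

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:prandom}
We use three published facts, each of which holds whp.
\begin{compactitem}
\item The ER graph is connected and has diameter at most $D+O(1)$ \cite{cldiam,rw}.
\item Its adjacency matrix $A$ satisfies $\|A-\frac\lambda n\one\one^{\top}\|=O(\sqrt\lambda)$ in operator norm \cite[Theorem 5.2]{lr}.
\item The largest component of the PL graph has at least $\epsilon n$ nodes, for a constant $\epsilon>0$ \cite[Theorem 3.1 and Section 16.4]{bjr}.
\end{compactitem}

We show below that in both graphs $\bar d\to\infty$, $\bar d=O(\log n)$, and $F_k\ge1/2$ whenever $2^k\le\bar d/2$. Also $F_k\le\min\{1,\bar d/2^k\}$ and $\Delta^*\le\bar d$. Theorem~\ref{thm:closed} then gives all rows with $\alpha\ne2$. At $\alpha=2$ it gives $\Delta^*=\Omega(\log\bar d)$ and $\Delta^*=O(\log^2\bar d)$. It remains to improve the lower bound for the ER graph and the upper bound for the PL graph.

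\head{Proof for the ER graph.}
Let $B(v,r)$ be the ball of radius $r$ around $v$. Define $\sigma_0=1$ and $\sigma_{r+1}=\lambda\sigma_r(1+5\lambda^{-r/2})$, so that $\lambda^r\le\sigma_r=O(\lambda^r)$. Suppose that layer $r$ of a breadth-first search has at most $\sigma_r$ nodes. The size of the next layer is then dominated by a binomial variable of mean at most $\lambda\sigma_r$. By Chernoff's bound, it exceeds $\sigma_{r+1}$ with probability at most $e^{-25\lambda/7}\le n^{-3}$. So whp all balls satisfy $|B(v,r)|=O(\lambda^r)$. Since $\lambda\to\infty$, for all $v$ and $\ell\ge1$,
\begin{equation}\label{eq:ball}
|B(v,\ell-1)|\le\lambda^\ell,\qquad\Prob(d\le\ell)\le\lambda^{\ell-D}.
\end{equation}
With the diameter bound, this gives $\bar d=D+O(1)$ and the claim on $F_k$.

We verify \eqref{eq:bal} by counting walks, as in the Chernoff bound for expander walks \cite{gillman}. Given $g$, let $\Gamma=\mathrm{diag}(e^{g(v)/2})$. Since $e^z\le1+2z$ on $[0,1]$,
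\[
\|\Gamma A\Gamma\|\le\lambda e^{2\bar g+O(\lambda^{-1/2})},\qquad\|A\|\le\lambda e^{O(\lambda^{-1/2})}.
\]
For $j>\ell$, the sum of $\exp(\sum_{i\le\ell}g(v_i))$ over all walks $v_1,\dots,v_j$ equals
\[
\one^{\top}\Gamma(\Gamma A\Gamma)^{\ell-1}\Gamma A^{j-\ell}\one\le e\,n\lambda^{j-1}e^{2\ell\bar g+O(j/\sqrt\lambda)}.
\]
A given walk is the route with probability at most $n^{-2}$, and routes have $j\le D+O(1)$. Both $\log\lambda$ and $D/\sqrt\lambda$ are $O(\sqrt{\log n})$. Summing over $j$,
\[
\E\big[e^{\sum_{i\le\ell}g(v_i)};\,d>\ell\big]\le e^{2\ell\bar g+O(\sqrt{\log n})}.
\]
For $\ell\le D/2$ we have $\Prob(d>\ell)\ge1/2$, so Jensen's inequality yields
\[
\E\Big[\sum_{i\le\ell}g(v_i)\,\Big|\,d>\ell\Big]\le2\ell\bar g+O(\sqrt{\log n}).
\]
Hence $\mathcal K=\{k:(\log n)^{2/3}\le2^k\le D/2\}$ is $2$-balanced, with $\epsilon_k=O(2^{-k}\sqrt{\log n})$. It contains $\Theta(\log\bar d)$ scales, each with $a_k\ge1/2$ at $\alpha=2$. Now \eqref{eq:low} gives $\Delta^*=\Omega(\log^2\bar d)$.

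\head{Proof for the PL graph.}
Put $\tau=\gamma-2$, $\rho=1/\tau$, $z_v=\log w_v$, and
\[
h=\log_\rho\log n,\qquad M=\lceil e^{\sqrt{\log h}}\rceil .
\]
Note that $\log h=o(M)$ and $M=o(h)$. The nodes of weight at least $w^*=\sqrt{n/c}$ form a clique, which we call the core. Direct summation gives, for $1\le y\le w^*$,
\begin{gather}
\sum_{v:\,w_v\ge y}w_v=\Omega(ny^{-\tau}),\label{eq:tail}\\
\sum_vw_v^\tau=O(n),\qquad\sum_vw_v^{1+\tau}=O(n\log n).\label{eq:mom}
\end{gather}
In Steps 1 and 2, probabilities are over the graph and two independent uniform nodes $u,t\in\{1,\dots,n\}$. Let $\mathcal A$ be the event that the largest component has at least $\epsilon n$ nodes and contains both. On $\mathcal A$, put $d=\mathrm{dist}(u,t)+1$.

\smallskip
\noindent\underline{Step 1: Long routes are rare.}
Let $y$ be an integer with $M\le y\le w^*$. Call a node light if its weight is below $y$, and heavy otherwise. We first look for a heavy node within distance $y$ of $u$. This is trivial if $u$ is heavy, so let $u$ be light and expose the edges between light nodes.

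If the light component of $u$ has fewer than $y$ nodes, such a heavy node exists on $\mathcal A$. Otherwise $y$ light nodes lie within distance $y-1$ of $u$. By \eqref{eq:tail}, the probability that none has a heavy neighbor is at most $\exp(-\Omega(y^{1-\tau}))$. The heavy node can be chosen without exposing any edge between heavy nodes.

From a heavy node of weight $w<w^*$, move to a neighbor of weight at least $\min\{w^*,(w/\log^3w)^\rho\}$. This threshold exceeds $w$ for large $n$, so every move examines new edges. By \eqref{eq:tail}, the move fails with probability at most $\exp(-\Omega(\log^3w))$.

Until the core is reached, the successive log-weights satisfy $\zeta_{k+1}\ge\rho(\zeta_k-3\log\zeta_k)$, with $\zeta_0\ge\log y$. For large $n$ this first gives $\zeta_k\ge\rho^{k/2}\zeta_0$. Then $\prod_k(1-3\log\zeta_k/\zeta_k)\ge1/2$, so $\zeta_k\ge\rho^k\zeta_0/2\ge\rho^k$. Thus at most $h+1$ moves reach the core, and the failure probabilities sum to $\exp(-\Omega(\log^3y))$. The same applies to $t$, so
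\[
\Prob(\mathcal A,\ d>2h+2y+4)\le e^{-\Omega(\log^3y)}.
\]
We sum over $y$, using $\log^3M\ge(\log h)^{3/2}$, and using $d\le n$ beyond $y=\lfloor w^*\rfloor$. This gives
\begin{equation}\label{eq:long}
\E[d;\ \mathcal A,\ d>2h+2M+4]=o(1).
\end{equation}

\noindent\underline{Step 2: Weights cannot grow too fast.}
A given simple path $v_1,\dots,v_j$ is present with probability at most $\prod_{i<j}(cw_{v_i}w_{v_{i+1}}/n)$. By \eqref{eq:mom}, sums over the simple paths with $j$ nodes satisfy
\begin{align*}
\E\sum_{\text{paths from }u}w_{v_j}^{\tau}\prod_{i<j}w_{v_i}^{\tau-1}&\le(C\log n)^j,\\
\E\sum_{\text{paths from }u\text{ to }t}\ \prod_{i\le j}w_{v_i}^{\tau-1}&\le(C\log n)^j/n,
\end{align*}
for a constant $C$. Moreover $\sum_{j\le3h}(C\log n)^j=e^{O(h^2)}$. By Markov's inequality, the following hold except with probability $O(e^{-h})$. Every path with $j\le3h$ nodes that starts at $u$ or at $t$ satisfies
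\begin{equation}\label{eq:grow}
\tau z_{v_j}\le(1-\tau)\sum_{i<j}z_{v_i}+h^3,
\end{equation}
and every such path from $u$ to $t$ satisfies
\begin{equation}\label{eq:meet}
(1-\tau)\sum_{i\le j}z_{v_i}\ge\log n-h^3 .
\end{equation}
Call $(u,t)$ \emph{typical} if these statements hold and $d\le2h+2M+4$. By \eqref{eq:long}, $\E[d;\mathcal A,\text{ not typical}]=o(1)$. Apply Markov's inequality over the graph, and recall that the largest component has linear size. Whp the graph satisfies
\begin{equation}\label{eq:atyp}
\E[d;\text{ not typical}]=o(1),
\end{equation}
where $u,t$ are now uniform in the largest component. Fix such a graph.

\smallskip
\noindent\underline{Step 3: Weight reveals position.}
Let $v_1,\dots,v_d$ be any shortest path between a typical pair. Put
\[
S_j=\frac{h^3}{1-\tau}+\sum_{i\le j}z_{v_i},
\]
and define $S'_j$ in the same way from the other end. By \eqref{eq:grow}, $S_{j-1}\le S_j\le\rho S_{j-1}$, and likewise for $S'$. By \eqref{eq:meet}, $S_j+S'_{d-j}\ge\log n=\rho^h$ for $0\le j\le d$.

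Let $h_0=\lfloor h\rfloor-M$. Since $\log_\rho S_0=o(M)$, both $S_j$ and $S'_j$ are below $\rho^h/2$ for $j\le\min\{h_0,d\}$. It follows that $d>2h_0$. With \eqref{eq:atyp}, this proves $\bar d=(2+o(1))h$ and the claim on $F_k$.

The index $a=d-h_0$ satisfies $h_0<a\le h+3M+5$ and $S_a\ge\rho^h/2$. Put $\delta_j=1-\log_\rho(S_j/S_{j-1})\in[0,1]$. Then
\[
\sum_{j\le a}\delta_j=a-\log_\rho S_a+\log_\rho S_0\le4M .
\]
Hence $j-4M\le\log_\rho S_j\le j+M$ for all $j\le a$. At most $8M$ of these indices have $\delta_j>1/2$. The others satisfy $(1-\rho^{-1/2})S_j\le z_{v_j}\le S_j$. So, with $r_v=\log_\rho\max\{z_v,\rho\}$,
\begin{equation}\label{eq:pos}
|r_{v_j}-j|\le5M
\end{equation}
for all but at most $8M$ indices $j\le h_0$.

\smallskip
\noindent\underline{Step 4: The placement.}
Let $\alpha=2$, so that $T(z)=O(1/z)$. Put $Q=40M$, $H=\sum_{i\le Q}1/i$, and
\[
x_{vi}=\frac{\one[i\le Q]}{2iH}+\frac{8}{r_v}\,\one[i\le r_v/16].
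\]
Each node has total mass at most $1\le s$. Consider a route between a typical pair.

For $\ell\le Q$, every $i\le\ell/(2H)$ has mass at least one on $P_\ell$. So $\mu(x(P_\ell))=O(H/\ell)$, and these $\ell$ contribute $O(H^2)=O(\log h)$.

For $Q<\ell\le h_0$, \eqref{eq:pos} shows that at least $\ell/4$ indices $j\in(\ell/2,\ell]$ have $\ell/4\le r_{v_j}\le2\ell$. Every $i\le\ell/64$ therefore has mass at least $(\ell/4)\cdot8/(2\ell)=1$. So $\mu(x(P_\ell))=O(1/\ell)$, and these $\ell$ contribute $O(\log h)$.

There are fewer than $3h$ remaining values of $\ell$, and each contributes $O(1/h_0)$. The other pairs contribute $o(1)$ by \eqref{eq:atyp}. Thus $\Lambda=O(\log h)$, and Theorem~\ref{thm:main} gives $\Delta^*=O(\log\bar d)$. This completes the proof.

\section{Server-Aware Placement}

\subsection{Motivation and Policies}
LBND treats all contents as competing for the caches on one path. Requests from one node for different contents, however, head toward different servers. A policy that knows the servers can use a different set of caches for each direction.

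To describe this, let $x_{vi}(t)\ge0$ depend on a server location $t$, subject to $\sum_i\E[x_{vi}(t)]\le s$ for each $v$, with $t$ uniform. Let $\Lambda^{\aw}$ be the value of \eqref{eq:LP} with $x(P_\ell)$ replaced by $\sum_{v\in P_\ell}x_v(v_d)$.

We also use a deterministic policy that needs no optimization. Let $V(v,t)=|B(v,\mathrm{dist}(v,t))|$ be the number of nodes at least as close to $v$ as $t$ is.

\head{NSP (Near-Server Policy).}
Among the contents $i\le ns$, node $v$ stores the $s$ with the smallest values of $i\cdot V(v,t_i)$. Ties are broken arbitrarily.

\subsection{Main Results}
\begin{theorem}[Delay for server-aware placement]\label{thm:aware}
\mbox{}
\begin{compactenum}[(a)]
\item Under Zipf popularity with $(\alpha,s)\ne(2,1)$, for every graph and routing rule,
\[
\Lambda^{\aw}\le\Delta^{\aw}=O\big(\Lambda^{\aw}+Np_N\,\bar d\big).
\]
\item Whp the ER graph of Section~\ref{sec:app} has the following property. For every shortest-path routing rule, all $N$ and $s$, and every distribution $p_1\ge\dots\ge p_N$, both $\Delta^{\aw}$ and the delay of NSP equal
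\[
\sum_ip_i\min\big\{(\log_\lambda(i/s))^+,\,D\big\}+O(1).
\]
The error term depends only on $c$.
\end{compactenum}
\end{theorem}

\smallskip
The proof is in Section~\ref{sec:paware}. The theorem has the following consequences.

\smallskip
\begin{compactenum}[\em (a)]
\item The additive term in the first part is $O(1)$ if $\alpha>1$ and $\bar d=O(N^{\alpha-1})$, or if $\alpha=1$ and $\bar d=O(\log N)$. In these regimes, for $(\alpha,s)\ne(2,1)$, the optimum over all static policies is $\Theta(\Lambda^{\aw})$.

\item The second part gives the last column of Table~\ref{tab}. Indeed, $\sum_ip_i\log i$ is $O(1)$ for $\alpha>1$, is $\frac12\log N+O(1)$ for $\alpha=1$, and is $\log N-O(1)$ for $\alpha<1$.

\item In the setting of Table~\ref{tab}, NSP therefore beats LBND on the ER graph by an unbounded factor for every $1<\alpha\le2$. It uses only the distances and the popularity ranking.
\end{compactenum}

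\subsection{Proof of Theorem~\ref{thm:aware}}\label{sec:paware}
\head{Proof for general networks.}
Given a policy, put $x_{vi}(t)=\Prob(i\in\mathcal C_v\mid t_i=t)$. This is feasible. Given that $i$ is requested and $t_i=t$, the route is independent of the placement, and its law does not depend on $i$. The union bound gives $\Delta^{\aw}\ge\Lambda^{\aw}$ as before.

For $\alpha>2$ the upper bound follows from $\Delta^{\aw}\le\Delta^*=O(1)$. For $\alpha<2$ let $\beta=1-\alpha/2$ and $\kappa=\alpha/2$. For $\alpha=2$ and $s\ge2$ let $\beta=1/4$ and $\kappa=3/2$. In both cases $\alpha-1<\kappa\le\alpha$ and $s(1-\beta)\ge\kappa$. Put $c_0=(1-\beta)/e$, and let $x$ attain $\Lambda^{\aw}$.

For every node $v$ and every $j\ge i$, content $i$ makes a \emph{bid} at $v$ with key $i/j$ with probability
\[
1-\exp\big(-c_0\,x_{vj}(t_i)\,i^{-\beta}j^{\beta-1}\big).
\]
The bids are independent given the servers. Each node ranks its bidders by their smallest keys and stores the first $s$, or all of them if there are fewer. Since the servers are independent, the bids of different contents are also independent unconditionally.

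Let $0<\eta\le1$. The expected number of contents with a key at most $\eta$ at $v$ is at most
\[
c_0\sum_j\E[x_{vj}(t)]\,j^{\beta-1}\sum_{i\le\eta j}i^{-\beta}\le\frac{s\,\eta^{1-\beta}}{e}.
\]
If independent events have probabilities summing to $\nu$, at least $s$ of them occur with probability at most $\nu^s/s!\le(e\nu/s)^s$. So a content with a key at most $\eta$ at $v$ is rejected there with probability at most $\eta^{s(1-\beta)}\le\eta^\kappa$. This holds conditionally on its own server and bids.

Fix a route and $\ell<d$. Apply Lemma~\ref{lem:cut} to $y=\sum_{v\in P_\ell}x_v(v_d)$, and suppose that the requested content is $i\le m/2$. The probability that it makes no bid on $P_\ell$ with $m/2<j\le m$ is at most
\[
\exp\big(-c_0(m/i)^\beta/4\big)=O\big((2i/m)^\kappa\big).
\]
Otherwise, consider the first node with such a bid. The key is at most $2i/m$, so $i$ is rejected there with probability at most $(2i/m)^\kappa$. By the lemma, the request is not served in $P_\ell$ with probability $O(\mu(y)+Np_N)$. Summing over $\ell<d$ and averaging over routes proves (a).

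\head{Proof of the lower bound for the ER graph.}
If $X\le\ell$, then either $d\le\ell$ or the content is cached in $B(v_1,\ell-1)$. By \eqref{eq:ball} this ball holds at most $s\lambda^\ell$ contents, and they are chosen independently of the requested content. Hence
\[
\Prob(X>\ell)\ge T(s\lambda^\ell)-\lambda^{\ell-D}.
\]
Sum over the integers $0\le\ell\le D$. The negative terms total $O(1)$. Content $i$ is counted at least $\min\{(\log_\lambda(i/s))^+,D\}$ times, which gives the lower bound.

\head{Proof for NSP.}
A content $i>ns$ has delay at most $d\le D+O(1)$, as required. Fix $i\le ns$, its server $t_i$, and a node $v$. Put $y=iV(v,t_i)/(ns)$ and suppose $y\le1$.

For any $z$, the set $\{t:V(v,t)\le z\}$ is empty or is a ball with at most $z$ nodes. So a content $j\ne i$ satisfies $jV(v,t_j)\le iV(v,t_i)$ with probability at most $\min\{1,ys/j\}$. Node $v$ omits $i$ only if at least $s$ contents $j\le ns$ do so. By Markov's inequality,
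\begin{align*}
\Prob(i\notin\mathcal C_v\mid t_i)&\le\frac1s\int_0^{ns}\min\{1,ys/z\}\,dz\\
&=y\big(1+\log(n/y)\big).
\end{align*}
The right side is increasing for $y\in(0,1]$.

Now fix a route to $t_i$. By \eqref{eq:ball} and the diameter bound, $V(v_\ell,t_i)\le\lambda^{d-\ell+1}\le n\lambda^{C-\ell}$ for a constant $C\ge0$. Let $\ell_0=\lceil(\log_\lambda(i/s))^++C\rceil$. If $\ell_0+k<d$, then $y\le\lambda^{-k}$ at the node $v_{\ell_0+k}$. The expected delay of content $i$ is therefore at most
\[
\ell_0+1+\sum_{k\ge1}\lambda^{-k}(1+\log n+k\log\lambda)=\ell_0+O(1),
\]
because $\lambda\ge\log n$. Since $\log_\lambda(i/s)\le D$, averaging over $i$ proves (b).

\section{Conclusion}
For Zipf demand and equal cache sizes, we determined the order of the optimal server-blind delay on every network. It is attained by tilted sampling with a random, node-dependent cutoff. At $\alpha=2$ the optimum depends on the topology and not only on the routing distance, as the ER and PL graphs show. On ER graphs, knowing the server locations lowers the threshold for bounded delay from $\alpha>2$ to $\alpha>1$.

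We did not optimize the constants. For server-aware placement on general networks, the case $(\alpha,s)=(2,1)$ and the removal of the additive term remain open.

\end{document}
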